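# Noisy Label Learning with Undetected Instance-Dependent Outliers: Minimax Rates for Every Label Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are commonly described by one confusion matrix per annotator. Items whose confusions depend on their features are outliers to this description. Nguyen, Ibrahim and Fu showed that the classifier and the confusion matrices can be learned once there are enough labels to detect every outlier. We show that detection is unnecessary, and we determine what outliers cost at every label budget. With $N$ items and $S$ labels, the minimax squared error is of order $r+\varepsilon e^{-\Theta(\kappa\omega)}$. Here $r$ is the outlier-free rate, $\varepsilon$ is the outlier fraction, $\kappa$ is the distance of the outliers from the nominal subspace, and $\omega$ is an explicit function of $S/N$ and $\varepsilon/r$. For a fixed outlier fraction, consistency is possible exactly when $S\ge N^{1-o(1)}$, and order $N\log N$ labels are necessary and sufficient for the rate $r$. The outliers may be determined by the features and may form the majority. Neither class specialists nor anchor points are required.

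## 1 Introduction

Confusion matrices are a standard model of annotation errors [2], and they can be identified jointly with a classifier under geometric conditions [3, 4]. Nguyen, Ibrahim and Fu [1] allowed some items to have instance-dependent confusions. They observed that, with several annotators, the label distributions of the remaining *nominal* items lie in a low-dimensional subspace, which the outliers typically leave.

Their main result, [1, Theorem 3.5], gives exact outlier detection and a squared error bound of order $S^{-1/4}$ at best. It needs near-anchor points, near-specialist annotators and a nominal majority. Its proof also takes the outlier set to be uniformly random. If a constant fraction of the items are outliers, the underlying estimate [1, Lemma 3.1] is informative only when $S\gtrsim N\log^3N$. Their Theorem 3.6 replaces anchors and specialists by the sufficiently scattered condition (SSC), but only for $S\to\infty$. Neither result covers a dataset with a few labels per item and a constant outlier fraction.

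**Contributions.** We use the label model and the sampling scheme of [1].

*(i) Identifiability without Detection.* We give a finite-sample guarantee for every $S$, under the SSC and without specialists. The outliers may depend arbitrarily on the features and may outnumber the nominal items. For the neural networks of [1], the squared error is $O(N^{-1/2})$ once $S\gtrsim N\log N$. It still vanishes when $S=N$, although many outliers then receive no label at all.

*(ii) Matching Lower Bounds.* Each term of our rate is necessary, up to constant factors and the constant in the exponent. Our label budget for exact detection is also of optimal order.

**Notation.** See Appendix A.

## 2 Problem Statement

**The Crowdsourcing Model.** There are $K\ge2$ classes and $M\ge2$ annotators. The matrix $W^\natural\in\mathbb R^{MK\times K}$ stacks the column-stochastic confusion matrices $A_1^\natural,\dots,A_M^\natural$, and $\sigma=\sigma_{\min}(W^\natural)>0$. The classifier $f^\natural$ belongs to a known class $\mathcal F$ of maps into the simplex $\Delta_K$. The items $(x_n,e_n)$, $n\in[N]$, are i.i.d. copies of a pair $(x,e)$, and

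$$g_n=W^\natural f^\natural(x_n)+e_n\in(\Delta_K)^M,\qquad p_n=g_n/M\in\Delta_{MK}.$$

The outlier set is $\mathcal I=\{n:e_n\ne0\}$. The joint law of $(x,e)$ is unknown. In particular, $e$ may be a function of $x$, as in [1, Eqs. (4)–(5)].

We observe the features and $S$ labels. As in [1, Appendix C], each label is generated independently given the items: a pair $(m,n)$ is drawn uniformly, and a class is drawn from the $m$th block of $g_n$. Put

$$L=S/N,\qquad n_*=\min(N,S),\qquad U^\natural=\operatorname{range}(W^\natural),\qquad \pi_0=\Pr(e=0).$$

We describe the outliers by any numbers $\kappa\in(0,1]$ and $0\le\varepsilon_0\le\varepsilon\le1$ such that

$$\Pr(e\ne0)\le\varepsilon,\qquad \Pr\big(e\neq0,\ \operatorname{dist}(p,U^\natural)<\kappa\big)\le\varepsilon_0. \tag{1}$$

The separated outliers of [1] correspond to $\varepsilon_0=0$.

**Learning Goal.** Let $\mathcal D_0$ be the law of $x$ given $e=0$. With $\Pi$ ranging over permutation matrices, define

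$$\operatorname{err}=\min_\Pi\Big\{\mathbb E_{x\sim\mathcal D_0}\|\widehat f(x)-\Pi^\top f^\natural(x)\|^2+\|\widehat W-W^\natural\Pi\|_{\rm F}^2\Big\}.$$

If outlier status is independent of the features, as in [1, Appendix D], then $\mathcal D_0$ is the full feature distribution. In general the conditioning is needed, since labels say nothing about $f^\natural$ on a region containing only outliers.

**Challenge of Scarce Labels.** The criterion of [1] minimizes cross-entropy over $(W,f)$ and over free perturbations of at most $C_{\rm out}\ge|\mathcal I|$ items.

**Fact 2.1.** *If $S\le C_{\rm out}$, the optimum of that criterion over the perturbations does not depend on $(W,f)$.*

Indeed, every labeled item can be declared an outlier and fitted freely. Thus a different criterion is needed already at $S=|\mathcal I|$.

## 3 Proposed Approach

**Intuition: Averaging an Indicator without Evaluating It.** Ideally, we would weight the loss of item $n$ by $\mathbb 1\{p_n\in U^\natural\}$. A few labels cannot reveal this weight. However, under Poisson sampling every *polynomial* in $p_n$ has an unbiased estimator. We therefore replace the indicator by a polynomial window around a candidate subspace. The estimate for one item is very noisy, but the average over items is accurate. The affordable degree turns out to be $\omega$, defined below, and a window of that degree damps outliers by $e^{-c\kappa\omega}$.

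For a $K$-dimensional subspace $U\subset\mathbb R^{MK}$, let $\theta(U)=\|P_U-P_{U^\natural}\|$.

**Assumption 3.1 (Plurality).** There are $\mu,\gamma\in(0,1]$ such that every $K$-dimensional subspace $U$ satisfies

$$\Pr\big(\operatorname{dist}(p,U)<\mu\,\theta(U)\big)\le\pi_0-\gamma .$$

Such constants exist if and only if $\Pr(p\in U)<\pi_0$ for all $U\ne U^\natural$ (Appendix E). The rank condition of [1] implies the sample version of this inequality: it leaves any rival subspace with fewer than $(N-2|\mathcal I|)+|\mathcal I|$ items. Plurality is weaker. If the outliers have a density on $(\Delta_K)^M$ and the support of $f^\natural(x)$ under $\mathcal D_0$ spans $\mathbb R^K$, it holds for *every* outlier fraction below one.

**The Rate.** Let $e^{H(t)}$ bound the size of a smallest $t$-net of $\mathcal F$, by members of $\mathcal F$, in the empirical $L_2$ norm of any finite sequence of features. Fix $\delta\in(0,1/2)$ and choose $r\in(0,1]$ with

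$$H(\sqrt r)+\log\frac{\mathrm e}{\kappa r\delta}\le n_*r. \tag{2}$$

For the networks of [1] with bounded features, $H(t)=O(t^{-2})$ by [7, Theorem 3.3], so $r=O(n_*^{-1/2})$ for fixed $\kappa,\delta$. For a Lipschitz class with $d$ bounded parameters, $r=O(d\log n_*/n_*)$. Define

$$\ell=\log\Big(\mathrm e+\frac\varepsilon r\Big),\qquad \omega=\frac{\ell}{\log(1+\sqrt{\ell/L})},\qquad \mathfrak R=r+\varepsilon\exp(-c_0\kappa\omega)+\varepsilon_0, \tag{3}$$

where $c_0>0$ depends only on $\mu$. Note that $\sqrt{L\ell}\le\omega\le\ell+\sqrt{L\ell}$.

**Proposed Identification Criterion & Analysis.** The estimator has four ingredients. The constants $c_1$ (small) and $C_1$ (large) depend only on $K,M,\mu,\gamma$.

*Counts.* Draw $S'\sim\mathrm{Poisson}(S/2)$ and keep the first $S'$ labels. Let $Y_n\in\mathbb N^{MK}$ count the (annotator, class) pairs observed on item $n$, and put $\Lambda=L/2$. For a polynomial $P(p)$, obtain $\widehat P(Y)$ by expanding $P$ into monomials and replacing each power $p_i^b$ by $Y_i(Y_i-1)\cdots(Y_i-b+1)/\Lambda^b$.

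*Window.* Let $j$ be the least odd integer with $j\ge48/(\mu\kappa)$. Call the budget *dense* if $L\ge6000j^2\ell$, and *sparse* otherwise. Set

$$(k,\lambda)=\begin{cases}(\lceil\ell\rceil,\ c_1)&\text{dense},\\ (\lfloor\omega/(200j)\rfloor,\ c_1e^{-\ell/2}n_*/N)&\text{sparse},\end{cases}\qquad \Omega=j\sqrt k .$$

Let $D$ be the even polynomial with $D(4\sin\alpha)=\sin(j\alpha)/(j\sin\alpha)$. Then $\phi(u)=D(\sqrt{u^\top u})^{2k}$ is a polynomial in the vector $u$.

*Score.* For a candidate $\psi=(U,W,f)$, put $q(x)=Wf(x)/M$ and

$$\Gamma_\psi(p;x)=\phi(P_U^\perp p)\Big(1-\tfrac12(p-q(x))^\top(p-q(x))\Big).$$

Let $\Psi$ be the product of three smallest nets:

- a $\sqrt r/\max(1,\Omega)$-net of the $K$-dimensional subspaces;
- a $\sqrt r$-net of the stacked column-stochastic matrices;
- a $\sqrt r$-net of $\mathcal F$ on the first $\lfloor N/2\rfloor$ features.

*Criterion.* Summing over the other $N'=\lceil N/2\rceil$ items, let

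$$\mathsf T(\psi,\psi')=\frac1{\lambda N'}\sum_n\operatorname{arcsinh}\Big(\lambda\big[\widehat\Gamma_{\psi'}(Y_n;x_n)-\widehat\Gamma_\psi(Y_n;x_n)\big]\Big).$$

The estimate $(\widehat U,\widehat W,\widehat f)$ solves

$$\underset{\psi\in\Psi}{\text{minimize}}\ \operatorname{vol}(W)\quad\text{subject to}\quad\max_{\psi'\in\Psi}\mathsf T(\psi,\psi')\le C_1\mathfrak R. \tag{4}$$

If $S'>S$ or (4) is infeasible, the output is an arbitrary candidate. We also set $\widehat{\mathcal I}=\{n:\operatorname{dist}(Y_n/\Lambda,\widehat U)>\kappa/2\}$. One may always use $\varepsilon=1$, so the number of outliers need not be known.

The constraint in (4) recovers the subspace and the nominal label distributions. To state this, write $q^\natural=W^\natural f^\natural/M$ and

$$\mathcal E(\psi)=\min\{1,\Omega^2\theta(U)^2\}+\mathbb E\big[\|q(x)-q^\natural(x)\|^2\,\mathbb 1\{e=0\}\big].$$

**Lemma 3.2.** *Suppose that Assumption 3.1 holds and $r\le c$. With probability at least $1-3\delta/4$, problem (4) has a feasible point with $\|W-W^\natural\|_{\rm F}\le\sqrt r$, and every feasible $\psi$ satisfies $\mathcal E(\psi)\le C\mathfrak R$.*

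The proof is in Appendix B. Separating $W^\natural$ from $f^\natural$ requires a geometric condition. Let $\mathcal Q_\rho=\{u\in\Delta_K:\|u\|\le1/\rho\}$, where either $\rho=1$ or $1<\rho<\sqrt{K-1}$.

**Assumption 3.3 (Scattering).** There are finitely many points $u_i\in\Delta_K$ whose convex hull contains $\mathcal Q_\rho$, and $\Pr_{\mathcal D_0}(\|f^\natural(x)-u_i\|\le\xi)\ge\tau>0$ for each $i$.

With $\rho=1$ and $u_i=\bar e_i$, this is the population form of the near-anchor condition of [1]: such anchors occur in an i.i.d. sample with positive probability exactly when some $\tau>0$ works. Allowing $\rho>1$ covers every finite configuration satisfying the SSC [6, Lemma 3]. The estimator does not use $\rho,\xi,\tau$ or $\sigma$.

**Theorem 3.4 (Identifiability and Generalization).** *Suppose that (1), (2) and Assumptions 3.1 and 3.3 hold. There are $c,C>0$, depending only on $K,M,\mu,\gamma,\sigma,\rho$, such that with probability at least $1-\delta$,*

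$$\operatorname{err}\le C\left(\frac{r+\varepsilon\exp(-c_0\kappa\omega)+\varepsilon_0}{\tau}+\xi^2\right).$$

*If also $\mathfrak R\le c$ and $L\ge C\kappa^{-2}\log(N/\delta)$, then on the same event*

$$\{n:\operatorname{dist}(p_n,U^\natural)\ge\kappa\}\subseteq\widehat{\mathcal I}\subseteq\mathcal I .$$

*In particular, $\widehat{\mathcal I}=\mathcal I$ when $\varepsilon_0=0$.*

The proof is in Appendix C. The rate cannot be improved even with exact anchors and known, perfect nominal annotators.

**Theorem 3.5 (Optimality).** *Let $1\le d\le n_*$ and $0<\kappa\le1/(4KM)$, and define $\ell,\omega$ by (3) with $r=d/n_*$. There is a class $\mathcal F$ of size $2^d$ with the following properties. Consider the models that have $A_m^\natural=I$ and satisfy (1), Assumption 3.1 with $(\mu,\gamma)=((KM)^{-1/2},1/(2K))$, and Assumption 3.3 with $(\rho,\xi,\tau)=(1,0,1/(2K))$. For constants $c,C$ depending only on $K,M$:*

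*(a) For every estimator, there is such a model under which, with probability at least $1/4$,*

$$\min_\Pi\mathbb E_{\mathcal D_0}\|\widehat f(x)-\Pi^\top f^\natural(x)\|^2\ge c\big(r+\varepsilon\exp(-C\kappa\omega)+\varepsilon_0\big).$$

*(b) There is such a model, with all outliers at distance at least $\kappa$ from $U^\natural$, under which every detector satisfies*

$$\Pr(\widehat{\mathcal I}=\mathcal I)\le\tfrac32\exp\big(-c\,\varepsilon Ne^{-CL\kappa^2}\big).$$

The proof is in Appendix D. For $d\ge\log(N/\kappa)$ and fixed $\delta$, the values of $r$ in the two theorems agree up to a constant. The table records the consequences for fixed $\varepsilon,\kappa,\tau>0$, with $\varepsilon_0=\xi=0$ and $r=n_*^{-\Theta(1)}$.

| Label budget | [1, Theorem 3.5] | Minimax squared error |
|---|---|---|
| $S=N^a$, $0<a<1$ | no guarantee | $\Theta(1)$ |
| $N^{1-o(1)}\le S\le N$ | no guarantee | $o(1)$ |
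| $S\asymp N$ | no guarantee | $\exp(-\Theta(\log N/\log\log N))$ |
| $S\ge CN\log N$ | at best $S^{-1/4}$, once $S\gtrsim N\log^3N$ | $\Theta(r)$ |

If $S=o(N\log N)$, then $\omega=o(\log N)$, so no method attains any polynomial rate in this setting.

Two points matter when comparing with the printed statement in [1]. First, our rate saturates at $S=N$, as part (a) requires. The proof in [1, Appendix D] likewise contains a term $\sqrt{\log S/N}$. Second, when outliers are rare, the printed detection threshold of [1] can be sublinear in $N$, which part (b) rules out. That threshold results from dropping the normalization $1/(NM)$ of their Lemma 3.1 in their Eq. (30).

## 4 Related Works

The model, the crowd-induced subspace and the choice of a minimum-volume solution come from [1], which gives the strongest earlier guarantees for this problem that we know. It builds on [3, 4]. Appendix C perturbs the determinant argument of [5], using the expanded SSC of [6]. Finding the subspace that holds the most points is the goal of robust subspace recovery [8]. There the points are observed, whereas we see only a few draws from each.

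Learning from untrusted batches [9, 10] permits arbitrary corrupted batches, and its error does not vanish at a fixed batch size. Consistency under a constant outlier fraction is known for location estimation with mean-shift contamination [11, 12]. Those works do not treat a latent subspace with feature-dependent outliers.

Unbiased polynomial estimators and moment-matching lower bounds are established tools. The closest use is by Wu and Yang [13], who separate an atom from mass beyond a gap to estimate support size, also with an exponential rate. The resolution $1/\omega$ has a counterpart in Poisson mixture estimation [14]. The truncated min–max comparison in (4) follows Audibert and Catoni [15]. Our contribution is the windowed score around an unknown subspace, its joint analysis with the classifier, and the resulting minimax rate.

## 5 Conclusion

The subspace created by a crowd can remove the effect of instance-dependent outliers even when they cannot be found individually. For a fixed outlier fraction, consistency needs $N^{1-o(1)}$ labels. The outlier-free rate and exact detection both need order $N\log N$ labels.

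**Limitations.** The results are statistical: (4) searches a net, and we give neither an efficient algorithm nor experiments. The estimator needs lower bounds on $\kappa,\mu,\gamma$ and an upper bound on $\varepsilon_0$. Our assumptions concern the population, while those of [1] concern the realized sample. We do not optimize the constant in the exponent or the dependence on $K,M,\tau$, and our lower bound on the error concerns the classifier. Finally, consistency at bounded $L$ uses random assignment, under which some items receive many labels.

# Supplementary Material

## A Notation

The norm $\|\cdot\|$ is Euclidean for real or complex vectors and spectral for matrices. The transpose $\top$ does not conjugate. The vector $\bar e_i$ is the $i$th unit vector, and $\operatorname{vol}(W)$ is the $(K-1)$-dimensional volume of the convex hull of the columns of $W$.

The orthogonal projector onto $U$ is $P_U$, and $P_U^\perp=I-P_U$. Subspaces are compared through the spectral distance of their projectors. Since dimensions are equal, $\theta(U)=\|P_U^\perp P_{U^\natural}\|$.

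Constants $c,C>0$ may change between lines. They depend only on $K,M,\mu,\gamma$ in Appendix B, also on $\sigma,\rho$ in Appendix C, and only on $K,M$ in Appendix D.

## B Proof of Lemma 3.2

Chernoff's bound gives $\Pr(S'>S)\le e^{-S/6}$, which is at most $\delta/4$ by (2) and $r\le c$. At this cost, we may analyze the experiment in which all $S'$ labels are available. There the triples $(x_n,e_n,Y_n)$ are i.i.d. Given $(x,e)$, the coordinates of $Y$ are independent with $Y_i\sim\mathrm{Poisson}(\Lambda p_i)$.

### B.1 Polynomial Estimators and the Window

**Lemma B.1.** *Fix $p$. Let $\zeta$ have independent, centered, circular complex Gaussian coordinates with $\mathbb E|\zeta_i|^2=p_i/\Lambda$. Every real polynomial $P$ satisfies*

$$\mathbb E\widehat P(Y)=P(p),\qquad\mathbb E\widehat P(Y)^2=\mathbb E|P(p+\zeta)|^2 .$$

*Moreover, $X=\Lambda\|\zeta\|^2$ satisfies $\mathbb EX=1$ and $\mathbb Ee^{X/2}\le2$.*

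*Proof.* For each coordinate,

$$\mathbb E\big[(1+s/\Lambda)^{Y_i}(1+t/\Lambda)^{Y_i}\big]=e^{p_i(s+t+st/\Lambda)}=\mathbb E\,e^{s(p_i+\zeta_i)+t(p_i+\bar\zeta_i)}.$$

Comparing coefficients proves the identities for powers of one coordinate and their pairwise products. Independence and bilinearity give the general case. Finally, $X$ is a convex combination of standard exponential variables, so Jensen's inequality applies. ∎

**Lemma B.2.** *Let $u$ be real with $\|u\|\le1$, and let $z$ be a complex vector.*

*(a) $0\le\phi(u)\le1$, and $1-\phi(u)\asymp\min(1,\Omega^2\|u\|^2)$ with absolute constants.*

*(b) $|\phi(u+z)|\le G(\|z\|)$, where $G(s)=\min\{(1+3s)^{2jk},e^{18\Omega^2s^2}\}$.*

*(c) If $\|u\|\ge24/j$, then $|\phi(u+z)|\le e^{-2k+18\Omega^2\|z\|^2}$.*

*Proof.* The case $k=0$ is trivial. For $t=4\sin\alpha$,

$$D(t)=\frac{4\sin j\alpha}{jt}=\frac1j\sum_{|i|\le(j-1)/2}\cos(2i\alpha). \tag{5}$$

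(a) If $t$ is real and $|t|\le8/j$, we may take $|\alpha|\le\pi/j$. Then $0\le D(t)\le1$, and the cosine sum gives $1-D(t)\asymp j^2t^2$. If $8/j<|t|\le1$, then $|D(t)|\le1/2$. Hence $1-D(t)^2\asymp\min(1,j^2t^2)$. Now use $1-(1-v)^k\asymp\min(1,kv)$ for $v\in[0,1]$.

(b) Put $t_0=\|u\|$, and choose $t$ with $t^2=(u+z)^\top(u+z)$ and $\operatorname{Re}t\ge0$. Let $y=|t-t_0|$. Since $|t+t_0|\ge\max(t_0,y)$,

$$y\max(t_0,y)\le2t_0\|z\|+\|z\|^2,$$

which forces $y\le3\|z\|$.

Write $t=4\sin(a+\mathrm ib)$ with $a,b$ real. If $y\le1$, the real part gives $|\sin a|\le1/2$, and the imaginary part gives $|\cos a\sinh b|\le y/4$. If $y>1$, then $|\sinh b|\le|t|/4\le y/2$. In both cases $|\sinh b|\le y/2$, so $e^{|b|}\le1+y$. By (5),

$$|D(t)|\le\cosh(jb)\le\min\{(1+y)^j,e^{j^2y^2/2}\}.$$

Raising this to the power $2k$ proves (b).

(c) If $jy\le12$, then $j|t|\ge12$, and (5) gives $|D(t)|\le\frac13\cosh(jb)$. If $jy>12$, use the previous display. Either way $|D(t)|\le e^{-1+j^2y^2}$, which proves (c). ∎

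### B.2 Mean and Variance of the Score

We first record that

$$\varepsilon e^{-2k}\le C\mathfrak R,\qquad\text{and, for sparse budgets,}\qquad \varepsilon e^{-\ell/4}+re^{\ell/2}\le C\mathfrak R. \tag{6}$$

For dense budgets, $\varepsilon e^{-2k}\le\varepsilon e^{-\ell}\le r$. For sparse budgets, $k\ge\omega/(200j)-1$ and $\omega\le\ell+\sqrt{L\ell}\le79j\ell$. Also $j\le50/(\mu\kappa)$ and $re^{\ell/2}=(\mathrm er+\varepsilon)e^{-\ell/2}$. Thus (6) holds with $c_0=\mu/16000$. In both cases $k\le2\ell$.

Let $\psi^\natural=(U^\natural,W^\natural,f^\natural)$ and $Z_\psi=\widehat\Gamma_{\psi^\natural}(Y;x)-\widehat\Gamma_\psi(Y;x)$.

**Lemma B.3.** *If $c_1$ is small enough, every candidate $\psi$ satisfies*

$$c\,\mathcal E(\psi)-C\mathfrak R\le\mathbb EZ_\psi-\lambda\mathbb EZ_\psi^2\le\mathbb EZ_\psi+\lambda\mathbb EZ_\psi^2\le C\mathcal E(\psi)+C\mathfrak R .$$

*Proof.* Abbreviate

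$$\theta=\theta(U),\quad\Phi=\phi(P_U^\perp p),\quad a=\|q(x)-q^\natural(x)\|,\quad b=\varepsilon e^{-2k}+\varepsilon_0 .$$

Then $a^2\le2$, $\mathcal E\le3$ and $0\le\Gamma_\psi\le\Phi\le1$.

**The mean.** By Lemma B.1, $\mathbb EZ_\psi=\mathbb E\Gamma_{\psi^\natural}-\mathbb E\Gamma_\psi$. We claim that

$$c\,\mathcal E-b\le\mathbb EZ_\psi\le C\mathcal E+b. \tag{7}$$

On a nominal item, $\Gamma_{\psi^\natural}=1$ and

$$\max(1-\Phi,\ a^2/2)\le\Gamma_{\psi^\natural}-\Gamma_\psi=1-\Phi+\Phi a^2/2\le1-\Phi+a^2/2. \tag{8}$$

For $k=0$, we have $\Phi=1$ and $\Omega=0$, and the outliers contribute at most $\varepsilon$ in absolute value. This proves (7) in that case.

Let $k\ge1$. By Lemma B.2(c), outliers contribute at most $b$ to $\mathbb E\Gamma_{\psi^\natural}$. Nominal items have $\operatorname{dist}(p,U)\le\theta$. So (8) and Lemma B.2(a) give the upper bound in (7). For the lower bound there are two cases.

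*Case $\theta\le\kappa/2$.* An outlier at distance at least $\kappa$ from $U^\natural$ is at distance at least $\kappa/2\ge24/j$ from $U$. Hence outliers contribute at most $b$ to $\mathbb E\Gamma_\psi$. By Assumption 3.1, the nominal items with $\operatorname{dist}(p,U)\ge\mu\theta$ have probability at least $\gamma$. Therefore

$$\mathbb E[(1-\Phi)\mathbb 1\{e=0\}]\ge c\min(1,\Omega^2\theta^2),$$

and (8) gives the claim.

*Case $\theta>\kappa/2$.* Now $\mu\theta\ge24/j$, so $\Phi\le e^{-2k}$ outside an event of probability at most $\pi_0-\gamma$. Thus

$$\mathbb E\Gamma_\psi\le\pi_0-\gamma+e^{-2k}(1-\pi_0+\gamma).$$

Since $\mathbb E\Gamma_{\psi^\natural}\ge\pi_0$, we get $\mathbb EZ_\psi\ge\gamma/2-b\ge c\,\mathcal E-b$. This proves (7).

**The second moment.** Fix $(x,e)$, take $\zeta$ from Lemma B.1, and put $s=\|\zeta\|=\sqrt{2X/L}$. Consider the polynomial

$$F(w)=\phi\Big(\big[P_{U^\natural}^\perp+w(P_U^\perp-P_{U^\natural}^\perp)\big](p+\zeta)\Big),\qquad w\in\mathbb C .$$

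Suppose that $0<\Omega\theta\le1$, so that $\Omega\ge1$. For $|w|\le1/(\Omega\theta)$, the argument of $\phi$ is within

$$s+(1+s)/\Omega\le3\max(s,1/\Omega)$$

of the real vector $P_{U^\natural}^\perp p$. Since $G(3/\Omega)\le C$, Lemma B.2(b) gives $|F(w)|\le CG(3s)$ on this disc. Schwarz's lemma yields

$$|F(1)-F(0)|\le CG(3s)\min(1,\Omega\theta).$$

This also holds if $\Omega\theta>1$, by Lemma B.2(b), and trivially if $\Omega\theta=0$.

At $p+\zeta$, the quadratic factors of the two scores have modulus at most $C(1+s)^2$, and they differ by at most $Ca(1+s)$. Consequently,

$$|(\Gamma_{\psi^\natural}-\Gamma_\psi)(p+\zeta;x)|\le CG(3s)\big[\min(1,\Omega\theta)(1+s)^2+a(1+s)\big]. \tag{9}$$

By Lemma B.1, $\mathbb EZ_\psi^2$ is the expected square of the left side.

*Sparse budgets.* If $k=0$, the right side of (9) is $Ca(1+s)$, and $\mathbb E(1+s)^2\le2+4/L\le6N/n_*$. If $k\ge1$, Bernoulli's inequality gives

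$$1+9s\le(1+\sqrt{\ell/L})^{1+13\sqrt{X/\ell}} .$$

Using $jk\le\omega/200$ and the definition of $\omega$, we obtain

$$G(3s)^2(1+s)^4\le(1+9s)^{5jk}\le e^{(\ell+13\sqrt{\ell X})/40}\le e^{\ell/4+X/2}.$$

In both cases, bounding $a^2$ by $2$ on outliers gives

$$\mathbb EZ_\psi^2\le C(N/n_*)e^{\ell/4}(\mathcal E+\varepsilon).$$

*Dense budgets.* Here $L\ge1$ and $\Omega^2\le L/3000$. Therefore

$$G(3s)^2(1+s)^4\le e^{324\Omega^2s^2}(1+s)^4\le Ce^{X/2}.$$

By (9), the nominal items contribute at most $C\mathcal E$ to $\mathbb EZ_\psi^2$, and every conditional second moment is at most $C$.

If $\theta>\kappa/2$, then $\mathcal E\ge1$, so $\mathbb EZ_\psi^2\le C\mathcal E$. Otherwise, Lemma B.2(c) applies to both windows at every outlier with $\operatorname{dist}(p,U^\natural)\ge\kappa$. Such an outlier has conditional second moment at most $Ce^{-4k}$. The other outliers have probability at most $\varepsilon_0$. Hence $\mathbb EZ_\psi^2\le C(\mathcal E+b)$.

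For either budget, (6) now gives $\lambda\mathbb EZ_\psi^2\le Cc_1(\mathcal E+\mathfrak R)$, with $C$ independent of $c_1$. Combine this with (7) and take $c_1$ small. ∎

### B.3 Analysis of the Criterion

We use [16, Theorem 11.2]. For a class $\mathcal G$ of real functions bounded in absolute value by $B$, and $n$ i.i.d. points,

$$\Pr\big(\exists g\in\mathcal G:\|g\|_{L_2}>2\|g\|_n+t\big)\le3\,\mathbb E\mathcal N_{2n}(\sqrt2\,t/24)\,e^{-nt^2/(288B^2)} .$$

Here $\|\cdot\|_n$ is the empirical $L_2$ norm, and $\mathcal N_{2n}$ is the empirical $L_2$ covering number on $2n$ i.i.d. points.

Apply this to $\{\|f(\cdot)-f^\natural(\cdot)\|:f\in\mathcal F\}$ with $n=\lfloor N/2\rfloor$ and $t=C\sqrt r$. By (2), with probability at least $1-\delta/4$, the net contains an $f_0$ with $\mathbb E\|f_0(x)-f^\natural(x)\|^2\le Cr$. Adjoining the net points closest to $U^\natural$ and $W^\natural$ gives $\psi_0\in\Psi$ with $\mathcal E(\psi_0)\le Cr$.

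The two finite-dimensional nets have logarithmic size at most $C\log(\mathrm e/(\kappa r))$, because $\Omega\le C\sqrt\ell/\kappa$. So $\log|\Psi|\le Cn_*r$.

Condition on the first half of the features. Since $e^{\operatorname{arcsinh}z}=z+\sqrt{1+z^2}\le1+z+z^2/2$,

$$\mathbb Ee^{\lambda N'\mathsf T(\psi,\psi')}\le\exp\Big(\lambda N'\big[\mathbb EZ_\psi+\lambda\mathbb EZ_\psi^2-\mathbb EZ_{\psi'}+\lambda\mathbb EZ_{\psi'}^2\big]\Big).$$

By (2) and (6),

$$\frac{\log(4|\Psi|^2/\delta)}{\lambda N'}\le\frac{Cn_*r}{\lambda N}\le C\mathfrak R .$$

Markov's inequality, a union bound and Lemma B.3 therefore show that, with probability at least $1-\delta/4$,

$$\mathsf T(\psi,\psi')\le C\mathcal E(\psi)-c\,\mathcal E(\psi')+C\mathfrak R\qquad\text{for all }\psi,\psi'\in\Psi .$$

Hence $\psi_0$ is feasible if $C_1$ is large. For any feasible $\psi$, antisymmetry of $\mathsf T$ gives

$$C_1\mathfrak R\ge\mathsf T(\psi,\psi_0)=-\mathsf T(\psi_0,\psi)\ge c\,\mathcal E(\psi)-C\mathfrak R .$$

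This proves Lemma 3.2. ∎

## C Proof of Theorem 3.4

Since $\operatorname{err}$ is bounded, we may assume $r\le c$ and work on the event of Lemma 3.2.

**Identification.** Put $h(x)=\|\widehat W\widehat f(x)-W^\natural f^\natural(x)\|/\sigma$. Assumption 3.1 implies $\pi_0\ge\gamma$, so $\mathbb E_{\mathcal D_0}h^2\le C\mathfrak R$. Volume is Lipschitz on bounded sets and $\operatorname{vol}(W^\natural)\ge c$. Minimality in (4) thus gives

$$\operatorname{vol}(\widehat W)\le(1+C\sqrt r)\operatorname{vol}(W^\natural).$$

Project the columns of $\widehat W$ orthogonally onto the affine hull of the columns of $W^\natural$. The result is $W^\natural Q$ with $\mathbf 1^\top Q=\mathbf 1^\top$. Projection increases neither distances nor volumes, so

$$\|Q\widehat f(x)-f^\natural(x)\|\le h(x),\qquad|\det Q|\le1+C\sqrt r .$$

Let $\eta=\xi+C_2\sqrt{\mathfrak R/\tau}$ with $C_2$ large. Then $|\det Q|\le1+\eta$, and Markov's inequality gives $\Pr_{\mathcal D_0}(h>\eta-\xi)<\tau$. By Assumption 3.3, there are features $z_i$ with

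$$h(z_i)\le\eta,\qquad\|f^\natural(z_i)-u_i\|\le\eta,\qquad\|Q\widehat f(z_i)-u_i\|\le\eta. \tag{10}$$

We may assume that $\eta$ is below any fixed small constant, since otherwise the error bound is trivial.

Let $\mathcal X=\bigcup_i\mathbb R_+\bar e_i$. There is $\chi\in(0,1/2]$, depending only on $K,\rho$, such that

$$y^\top u\ge0\ \text{ for all }u\in\mathcal Q_\rho\quad\Longrightarrow\quad\|y\|+\chi\operatorname{dist}(y,\mathcal X)\le\mathbf 1^\top y. \tag{11}$$

For $y\ge0$, this holds with $\chi=1/2$, because $\|y\|\le(\|y\|_1+\|y\|_\infty)/2$ and $\operatorname{dist}(y,\mathcal X)\le\|y\|_1-\|y\|_\infty$. This settles $\rho=1$.

For $\rho>1$, the dual cone formula [6, Lemma 2] states that such a $y$ equals $y'+y''$, where $y''\ge0$ and $\mathbf 1^\top y'\ge\sqrt{K-\rho^2}\,\|y'\|$. The triangle inequality then gives (11) with $\chi=\min(1/2,\sqrt{K-\rho^2}-1)$.

Now suppose that $y^\top Q\ge0$ entrywise. By (10), $y^\top u_i\ge-\eta\|y\|$ for all $i$. Applying (11) to $y+\eta\|y\|\mathbf 1$ gives

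$$(1-3K\eta)\|y\|+\chi\operatorname{dist}(y,\mathcal X)\le\mathbf 1^\top y. \tag{12}$$

If $y^\top Q=0$, adding (12) for $y$ and $-y$ gives $y=0$. So $Q$ is invertible. The rows $y_1,\dots,y_K$ of $Q^{-1}$ satisfy (12), and $\sum_i\mathbf 1^\top y_i=K$. Hadamard's inequality and the AM–GM inequality give

$$\sum_i\|y_i\|\ge K|\det Q|^{-1/K}\ge K(1-\eta).$$

Summing (12), we obtain $\sum_i\operatorname{dist}(y_i,\mathcal X)\le4K^2\eta/\chi$.

Thus $Q^{-1}$ is within $C\eta$ of a matrix with at most one nonzero entry per row. The columns of $Q^{-1}$ sum to one. For small $\eta$, that matrix therefore has exactly one nonzero entry in each column, equal to $1+O(\eta)$. So $\|Q^{-1}-\Pi^\top\|\le C\eta$ for a permutation matrix $\Pi$, and for every $x$,

$$\|\widehat f(x)-\Pi^\top f^\natural(x)\|\le\|Q^{-1}\|h(x)+\|Q^{-1}-\Pi^\top\|\le C(h(x)+\eta). \tag{13}$$

Let $B=\widehat W\Pi^\top-W^\natural$. By (10) and (13), $\|Bu_i\|\le C\eta$ for all $i$, and hence $\|Bu\|\le C\eta$ on $\mathcal Q_\rho$. This set contains $\mathbf 1/K$ and $(\mathbf 1-\bar e_i)/(K-1)$, so $\|B\bar e_i\|\le C\eta$. Squaring and integrating (13) now gives $\operatorname{err}\le C\eta^2$, as required.

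**Detection.** By (2), $r\ge1/N$, so $\ell\le\log(\mathrm e+N)$. The assumed lower bound on $L$ therefore makes the budget dense, and $\Omega\ge48/\kappa$. Since $\mathcal E\le C\mathfrak R<1$, we have $\theta(\widehat U)\le\kappa/48$.

Coordinatewise Poisson tail bounds give

$$\Pr\Big(\max_n\|Y_n/\Lambda-p_n\|>\kappa/4\Big)\le CNe^{-cL\kappa^2}\le\delta/4 .$$

Off this event, $\operatorname{dist}(Y_n/\Lambda,\widehat U)$ differs from $\operatorname{dist}(p_n,U^\natural)$ by less than $\kappa/2$ for every $n$. Both inclusions follow. ∎

## D Proof of Theorem 3.5

**The models.** The feature space consists of $K$ anchors and $d$ further *hard* points. For $o\in\{0,1\}$, let

$$u^o=\frac{\mathbf 1}K+\frac{o}{2K}(\bar e_1-\bar e_2),\qquad p^o=\frac1M(u^o,\dots,u^o).$$

For $b\in\{0,1\}^d$, let $f_b$ equal $\bar e_i$ at anchor $i$ and $u^{b_i}$ at hard point $i$. These maps form $\mathcal F$.

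The unit vector $v=\frac12(\bar e_1-\bar e_2,\ \bar e_2-\bar e_1,\ 0,\dots,0)$ is orthogonal to $U^\natural$. The entries of $p^o$ are at least $1/(2KM)$. For $|t|\le1/(2KM)$, the vector $p^o+tv$ is therefore a valid label distribution at distance $|t|$ from $U^\natural$.

In every construction below, the hard points are equally likely and have total probability at most $1/4$. The outliers have probability at most $1/(4K)$. The anchors are nominal and share the remaining probability equally. Assumption 3.3 is then immediate.

The anchors' vectors $p$ form an orthogonal basis of $U^\natural$ with norms $M^{-1/2}$. So, for any $U$, one of them is at distance at least $\theta(U)/\sqrt{KM}$ from $U$. Since $1-3/(4K)\le\pi_0-1/(2K)$, Assumption 3.1 holds.

**Reduction to testing.** Suppose that an item is nominal and located at a given hard point with probability $w$, regardless of $b$. Suppose also that flipping one bit of $b$ changes the law of the data by at most $1/4$ in total variation. Under a uniform prior, any decoder then makes at least $3d/8$ errors in expectation (Assouad's argument). It therefore makes at least $d/8$ errors with probability at least $1/4$.

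Given $\widehat f$, take the permutation that best fits the anchors, and then decode each bit by the nearer of $u^0,u^1$. Under this permutation, each wrong bit costs at least $cw$ in squared error. Every other permutation costs at least $c$ on the anchors, by the triangle inequality. As $wd\le1$, the error is at least $cwd$ with probability at least $1/4$ for some $b$. It suffices to obtain each term of (a) in this way.

**The term $r$.** Use no outliers, and give each hard point probability $w=1/(4n_*)$. At most $n_*$ items are labeled. So a given hard point receives a label with probability at most $1/4$, which bounds the total variation.

**The term $\varepsilon_0$.** Give the hard points total probability $\varepsilon_0/(4K)$. For each item at a hard point, set $p=p^o$ with a fresh fair bit $o$. The law of the data does not depend on $b$, and $wd=\varepsilon_0/(8K)$.

**The exponential term.** Put

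$$z=\min(L,\ell),\quad a=\frac{\sqrt{z/L}}{2KM},\quad s=1+\sqrt{\ell/z},\quad J=1+\Big\lceil\frac{20\ell}{\log s}\Big\rceil .$$

If $\kappa>a/2$, then $z=\ell$ and $\kappa\omega\ge\kappa\sqrt{L\ell}>\ell/(4KM)$. For large $C$, the exponential term is then at most $\varepsilon e^{-\ell}\le r$, which is already covered. So assume $\kappa\le a/2$.

Let $P$ be a polynomial of degree at most $J$ with $|P|\le1$ on $T=\{t:\kappa\le|t|\le a\}$. Its even part is a polynomial in $t^2$ of degree at most $J/2$, bounded by one on $[\kappa^2,a^2]$. The extremal growth property of Chebyshev polynomials gives

$$|P(0)|\le\Big(\frac{a+\kappa}{a-\kappa}\Big)^{J/2}\le e^{2J\kappa/a}\le Ce^{C\kappa\omega}.$$

For the last step, use $J\le2+20\omega$ and $a=1/(2KM)$ if $L\le\ell$. Otherwise use $J/a\le C\sqrt{L\ell}\le C\omega$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $T$ that represents $P\mapsto P(0)$ on these polynomials and has total variation at most $Ce^{C\kappa\omega}$. Let $V=\nu_+(T)=1+\nu_-(T)$, and let $\delta_0$ be the point mass at zero. The probability measures

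$$\pi_{\rm in}=(\delta_0+\nu_-)/V,\qquad\pi_{\rm out}=\nu_+/V$$

have the same first $J$ moments.

Give the hard points total probability $\varepsilon/(4K)$. For an item at hard point $i$, draw a fair bit $o$. Draw $t$ from $\pi_{\rm in}$ if $o=b_i$ and from $\pi_{\rm out}$ otherwise, and set $p=p^o+tv$. The item is nominal exactly when $t=0$, and otherwise it is at distance at least $\kappa$ from $U^\natural$. Hence

$$wd=\frac{\varepsilon}{8KV}\ge c\,\varepsilon e^{-C\kappa\omega}.$$

It remains to bound the total variation. First use a $\mathrm{Poisson}(2S)$ number of labels, so that the items and their counts are i.i.d. For fixed $o$, let $\mathbb P_t$ be the law of the counts of an item with $p=p^o+tv$. The Poisson likelihood ratio gives

$$\int\frac{d\mathbb P_t\,d\mathbb P_{t'}}{d\mathbb P_0}=e^{Btt'},\qquad B=2L\sum_i\frac{v_i^2}{p_i^o}\le4KML. \tag{14}$$

In particular, $Ba^2\le z$. Let $\mathbb P_{\rm in},\mathbb P_{\rm out}$ be the two mixtures. Applying Cauchy–Schwarz and expanding (14),

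$$\|\mathbb P_{\rm in}-\mathbb P_{\rm out}\|_1^2\le\sum_{i\ge0}\frac{B^i}{i!}\Big(\int t^i\,d(\pi_{\rm in}-\pi_{\rm out})\Big)^2\le4\sum_{i>J}\frac{z^i}{i!}\le4z^2s^{-(J-1)}e^{zs}\le4z^2e^{-18\ell},$$

where we used $zs\le2\ell$.

Now $z\le\ell\min(1,L)$ and $N\min(1,L)/d=1/r$. Summing over the $N$ items, a bit flip changes the law by at most

$$N\cdot\frac\varepsilon d\cdot ze^{-9\ell}\le\frac\varepsilon r\,\ell e^{-9\ell}\le\ell e^{-8\ell}<\frac1{100}$$

in total variation.

The Poisson number of labels is independent of the items and the label sequence. By Cantelli's inequality, it is at least $S$ with probability at least $2/3$. Keeping the first $S$ labels shows that the total variation in the original experiment is at most $3/200$. This proves (a).

**Detection.** Fix $b=0$ and give the hard points total probability $\varepsilon/(4K)$. At these points, let $p$ be $p^0$ or $p^0+\kappa v$ with equal probability.

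In the Poisson experiment, (14) bounds the Kullback–Leibler divergence of $\mathbb P_\kappa$ from $\mathbb P_0$ by $B\kappa^2$. The Bretagnolle–Huber inequality states that $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. So the Bayes error for the status of one item is at least

$$\beta=\frac{\varepsilon}{16K}e^{-B\kappa^2}.$$

The items are independent, so all statuses are recovered with probability at most $(1-\beta)^N\le e^{-N\beta}$. Returning to exactly $S$ labels costs a factor $3/2$, as above. This proves (b). ∎

## E The Qualitative Form of Assumption 3.1

Assumption 3.1 clearly implies $\Pr(p\in U)<\pi_0$ for all $U\ne U^\natural$. Conversely, suppose that this strict inequality holds but no pair $(\mu,\gamma)$ works. Then there are subspaces $U_i$ such that the events

$$E_i=\{\operatorname{dist}(p,U_i)<\theta(U_i)/i\}$$

have probability greater than $\pi_0-1/i$. Since $\pi_0>0$, eventually $\theta(U_i)>0$. Pass to a subsequence along which $U_i\to U$ and $P_{U_i}^\perp P_{U^\natural}/\theta(U_i)\to B$. Then $\|B\|=1$ and $B=BP_{U^\natural}$.

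By the reverse Fatou lemma, $\limsup E_i$ has probability at least $\pi_0$. On this event $p\in U$, which forces $U=U^\natural$. On the same event we then also have $Bp=0$. So a proper subspace of $U^\natural$ has probability at least $\pi_0$. Since $MK>K$, it lies in a $K$-dimensional subspace other than $U^\natural$, a contradiction. ∎
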